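# Piecewise Polynomials in Deep Approximation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReQU networks can imitate ReLU networks to any accuracy, but only if their weights grow. We ask how fast the weights must grow, and hence which ReLU networks belong to the bounded-weight ReQU approximation spaces of Abdeljawad and Grohs. Exactly three exponents occur, in the ratio $1:\frac12:\frac13$, whatever the input dimension and the depth of the ReLU network. We obtain analogous classifications for $C^1$ quadratic splines in every dimension and for all continuous splines in the plane.

## 1 Introduction

Neural networks are widely used in scientific computing, where differentiable activation functions are often preferred. Universal approximation theorems such as [5] suggest that this choice has little effect on expressivity. Quantitative results point the same way. The ReLU $\varrho_1(s)=\max(0,s)$ is a limit of difference quotients of the ReQU $\varrho_2(s)=\max(0,s)^2$, so ReLU approximation rates carry over to ReQU networks [6, 20]. In such limits, however, the weights explode [18].

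Several works control the weights when the target is smooth or polynomial [3, 9, 11]. Others represent finite element functions exactly, by admitting activation functions that are not $C^1$ [10, 12, 14, 17, 21]. Approximation spaces with bounded weights were introduced for ReLU by Grohs and Voigtlaender [7, 8]. Abdeljawad and Grohs [1] defined the ReQU spaces $A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c,\varrho_2}$ and studied their sampling complexity. Roughly, a function belongs to such a space if it is approximated to within $O(n^{-\alpha})$ by networks with $\boldsymbol\ell(n)$ layers and $n$ weights of size at most $\boldsymbol c(n)$.

The hardness proof in [1] replaces the piecewise linear hat functions of [7] by smoother bumps. Do the hat functions themselves belong to the ReQU spaces? More generally, for a fixed piecewise polynomial $f$, what is
$$\alpha^*(f):=\sup\{\alpha>0: f\in A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c,\varrho_2}([0,1]^d)\}\,?$$
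To our knowledge this question has not been considered. The following is a special case of Theorems 4.4 and 5.2.

**Theorem 1.1.** *Let $3\le L:=\sup_n\boldsymbol\ell(n)<\infty$ and $\boldsymbol c(n)\asymp n^\theta(\log 2n)^\kappa$ with $\theta\ge0$. Put*
$$\gamma:=(2^L-1)\theta+\lfloor 2^L/3\rfloor .$$
*Let $f$ be continuous, piecewise linear and not affine on $[0,1]^d$. Let $k$ be the least number such that $f$ is a sum of continuous piecewise linear functions, each depending on at most $k$ linear forms. Then*
$$\begin{aligned}
\alpha^*(f)&=\gamma &&\text{if } k=1,\\
\gamma/2\le\alpha^*(f)&\le\gamma/2+9 &&\text{if } k=2,\\
\gamma/3\le\alpha^*(f)&\le\gamma/3+24 &&\text{if } k\ge3.
\end{aligned}$$

Here $\gamma$ grows exponentially with the depth, while the additive constants are absolute. For networks of a fixed, sufficiently large size, the weights needed for accuracy $\varepsilon$ have order
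$$\varepsilon^{-\min(k,3)/(2^L-1)},$$
up to an arbitrarily small loss in the exponent when $k\ge3$.

Classical smoothness does not explain these rates, since all the targets are Lipschitz and none is $C^1$. The cause is the local structure of deep ReQU networks. For $j\le3$, the expansion of order $j$ at any point is a sum of terms that each have kinks on at most $j-1$ hyperplanes. At order four this restriction disappears, and a nested partition of unity attains the exponent $1/3$ for every continuous spline.

For splines of arbitrary degree in the plane, the coefficient of $\gamma$ is $\frac12$, $1$, $2$ or $\infty$. These values are attained by the Courant, bilinear, Powell–Sabin and Argyris elements, respectively. We do not determine the best additive constants, nor the exponents of general splines in dimension $d\ge3$.

### 1.1 Notation

We write $Q=[0,1]^d$ and $H=\mathbf 1_{(0,\infty)}$. The Euclidean ball of radius $\rho$ about $0$ is $\mathbb B(\rho)$. A *pointed cone* is a closed convex cone $\Gamma$ such that some linear form is positive on $\Gamma\setminus\{0\}$. Positive constants $c,C$ may change from line to line. They may depend on the target, the dimension and the depth, but not on $n$, $B$ or $h$.

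### 1.2 Organization of the paper

Section 2 introduces the spaces and the exponent of a spline. Section 3 describes the effect of the weight bound and the local structure of ReQU networks. Sections 4 and 5 contain the upper and lower error bounds. A decomposition of splines is proved in the appendix.

## 2 Splines and neural network approximation spaces

### 2.1 Mathematical definition of neural networks

A *ReQU network with $L$ layers* is a function
$$T_L\circ\varrho_2\circ T_{L-1}\circ\dots\circ\varrho_2\circ T_1:\mathbb R^d\to\mathbb R,$$
where the $T_j$ are affine and $\varrho_2$ acts componentwise. Its *weights* are the coefficients of the $T_j$, including the biases. The outputs of $T_j$ are the *pre-activations* of layer $j$.

For $B\ge1$, let $\mathcal N(L,n,B)$ be the set of networks with at most $L$ layers and at most $n$ nonzero weights, all of modulus at most $B$. Put
$$E(f;L,n,B):=\inf_{F\in\mathcal N(L,n,B)}\|f-F\|_{L^\infty(Q)},\qquad K:=B^{2^L-1}n^{\lfloor 2^L/3\rfloor}.$$

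The standard identities $s^2=\varrho_2(s)+\varrho_2(-s)$ and $4st=(s+t)^2-(s-t)^2$ show that products and the identity map cost one additional layer. Hence all polynomials are networks, and quadratic ones need two layers. We shall often use
$$|\varrho_2(s+t)-\varrho_2(s)-2t\varrho_1(s)|\le t^2.\tag{2.1}$$

### 2.2 Neural network approximation spaces

Let $\boldsymbol\ell,\boldsymbol c:\mathbb N\to\mathbb N$ be nondecreasing. As in [1], a function $f$ belongs to $A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c,\varrho_2}(Q)$ if some positive multiple $u$ of $f$ satisfies
$$\|u\|_{L^\infty(Q)}\le1\quad\text{and}\quad E(u;\boldsymbol\ell(n),n,\boldsymbol c(n))\le n^{-\alpha}\ \text{ for all }n.$$
The sets $\mathcal N(L,n,B)$ are stable under multiplication by numbers in $[-1,1]$. So a bounded $f$ belongs to the space whenever its errors are $O(n^{-\alpha})$.

### 2.3 Splines and their exponents

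Let $\Omega\subset\mathbb R^d$ be convex with nonempty interior. A continuous function $f$ on $\Omega$ is a *spline* if there is a finite set $\mathcal H$ of hyperplanes such that $f$ is a polynomial on each component, or *cell*, of $\Omega^\circ\setminus\bigcup\mathcal H$. This covers all finite polyhedral meshes. A *jump* is the difference of the polynomials on two adjacent cells. The spline is $C^r$ exactly when each jump across a hyperplane $\{l=0\}$ is divisible by $l^{r+1}$.

For $m\in\{1,2\}$, let $\mathcal S_m$ be the class of $C^{m-1}$ splines of degree at most $m$. The *arity* $k(f)$ of $f\in\mathcal S_m$ is the least $k$ such that $f$ is a polynomial plus a finite sum of functions $g\circ A$. Here $A$ is a linear map onto a space of dimension at most $k$, and $g\in\mathcal S_m$ on $A(\Omega)$.

A *hinge* is an intersection $X$ of two nonparallel hyperplanes of $\mathcal H$ that meets $\Omega^\circ$. A point $z\in X\cap\Omega^\circ$ is *regular* if every hyperplane of $\mathcal H$ through $z$ contains $X$. For each hinge, fix affine functions $y,t$ vanishing on $X$ such that these hyperplanes are the zero sets of
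$$l_j=y-a_jt,\qquad a_1<\dots<a_p.$$
Near a regular point there are polynomials $P,J_j^\pm$ with
$$f=P+\sum_jH(l_j)J_j^\pm\quad\text{on }\{\pm t>0\},\qquad \sum_jJ_j^+=\sum_jJ_j^-.$$
Indeed, the wedge where all $l_j$ are negative meets both half-spaces, and so does the wedge where all are positive. Thus, near that point,
$$f=P+\sum_jH(l_j)J_j^-+g,\qquad g:=H(t)\,G,\qquad G:=\sum_jH(l_j)(J_j^+-J_j^-).\tag{2.2}$$
We call $g$ the *corner part*. It records how the jumps change at the hinge. If $d=2$, the hinges are points, and we let $\mu(f)\in\{1,2,\dots,\infty\}$ be the least order of vanishing of a corner part at its hinge.

**Definition 2.1.** We assign a pair $(\sigma,\nu)$ to the following splines on $Q$.

(A) For any $d$, and any $f\in\mathcal S_m$ that is not a polynomial:

| | $k(f)=1$ | $k(f)=2$ | $k(f)\ge3$ |
|---|---|---|---|
| $m=1$ | $(1,0)$ | $(\frac12,9)$ | $(\frac13,24)$ |
| $m=2$ | $\sigma=\infty$ | $(2,21)$ | $(1,42)$ |

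(B) For $d=2$, and any spline $f$:

| $\mu(f)=1$ | $\mu(f)\ge2$, $f\notin C^1$ | $\mu(f)=2$, $f\in C^1$ | $\mu(f)\ge3$, $f\in C^1$ |
|---|---|---|---|
| $(\frac12,9)$ | $(1,0)$ | $(2,21)$ | $\sigma=\infty$ |

Let $V_j(N)$ be the set of functions that, for some affine functions $l_1,\dots,l_N$, are finite sums of terms
$$P\prod_{i\in I}H(l_i),\qquad \deg P\le j+1,\quad |I|\le j.$$
Filtering by the number of Heaviside factors goes back to Varchenko and Gelfand [19]. For piecewise linear functions, arity is studied through iterated jumps in [15]. We need the following version of these ideas.

**Lemma 2.2.** *Let $f$ be a $C^r$ spline on $\Omega$, where $r\in\{0,1\}$.*

1. *In (2.2), the functions $G$ and $g$ are $C^r$, and $|G|\le C|t|^{r+1}$ on bounded sets. The function $g$ is a polynomial on each wedge cut out by the $l_j$, and it vanishes outside $\{t\ge0,\ a_1t\le y\le a_pt\}$.*

2. *Suppose that, for each hinge $X$, the corner part $g_X$ is the same at all regular points. This always holds if $d=2$. Then there are polynomials $P,R_l$ with*
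$$f=P+\sum_{\{l=0\}\in\mathcal H}\varrho_{r+1}(l)R_l+\sum_Xg_X.\tag{2.3}$$
*If $f\in\mathcal S_{r+1}$, then the $R_l$ are constant, $\deg P\le r+1$, and each $g_X$ is a positively homogeneous function of $(y,t)$ of degree $r+1$.*

3. *Let $f\in\mathcal S_m$, $k\in\{2,3\}$ and $k(f)\ge k$. Then there is an affine isometry $\phi:\mathbb R^k\to\mathbb R^d$ with $\phi(0)\in\Omega^\circ$ such that $f\circ\phi=S+g$ near $0$. Here $S$ is a continuous element of some $V_{k-1}(N)$, while $g\ne0$ is continuous, positively homogeneous of degree $m$, and zero outside a pointed cone.*

*Proof.* See Appendix A. ∎

**Remark 2.3.** If $0\ne f\in\mathcal S_m$ has support in $Q^\circ$, then $k(f)=d$. Otherwise a product of directional derivatives would annihilate $f$, which is impossible for a nonzero compactly supported distribution.

Hence the ReLU hat functions of [7] that are supported in $Q^\circ$ have $\sigma=1/\min(d,3)$. In the plane, Courant and Powell–Sabin basis functions supported in $Q^\circ$ have $\sigma=\frac12$ and $\sigma=2$. A bilinear hat function has $\mu=2$ and $\sigma=1$. Argyris functions are $C^2$ at the vertices, so their jumps vanish there to order three and $\sigma=\infty$. See [16] for these elements.

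## 3 Properties of ReQU networks with bounded weights

A family $(F_h)_{0<h\le1}$ of networks with at most $L$ layers is *tame* if the number and size of its weights are bounded independently of $h$. A function $f$ on a bounded set is *$\sigma$-emulable with $L$ layers* if
$$\|f-h^{-1}F_h\|_\infty\le Ch^\sigma$$
for such a family. This property is preserved by sums, by affine substitutions and by decreasing $\sigma$. After reparametrization, a bound $\|f-h^{-a}F_h\|_\infty\le Ch^b$ gives $\sigma=b/a$.

The first lemma combines the constant channel of [1] with the alternating wide and narrow layers of [7].

**Lemma 3.1.** *Let $L\ge2$. If $f$ is $\sigma$-emulable on $Q$ with $L$ layers, then there is $n_0$ such that $E(f;L,n,B)\le CK^{-\sigma}$ for all $n\ge n_0$ and $B\ge1$. If $f$ is itself a network with at most $L$ layers, the error is zero for large $n$.*

*Proof.* Pad $F_h$ to exactly $L$ layers. Add to each hidden layer a neuron with pre-activation $1$, and use these neurons to remove all biases outside the first layer. Let the integer $w$ bound the number and size of the resulting weights. For $n\ge w$, put $N=\lfloor n/w\rfloor$ and $b=B/w$.

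Replace each neuron in an odd hidden layer by $N$ copies with the same incoming and outgoing weights. Then multiply all weights by $b$. Each weight is copied at most $N$ times, so the new network lies in $\mathcal N(L,n,B)$.

The pre-activations of layer $j$ have been multiplied by $\beta_j$, where
$$\beta_1=b,\qquad \beta_j=\begin{cases}bN\beta_{j-1}^2,&j\text{ even},\\ b\beta_{j-1}^2,&j\text{ odd}.\end{cases}$$
Hence $\beta_L=b^{2^L-1}N^{\lfloor2^L/3\rfloor}\asymp K$. If $\beta_L\ge1$, take $h=1/\beta_L$. Otherwise $K\le C$, and the zero network suffices.

For the last claim, note that $\beta_L\ge1$ for large $n$, and divide the last layer by $\beta_L$. ∎

The factor $K$ cannot be improved. Call a network *normalized* if, at each neuron, the moduli of the incoming weights and the bias sum to at most $1$.

**Lemma 3.2.** *Every $F\in\mathcal N(L,n,B)$ equals $\lambda\widetilde F$, where $0\le\lambda\le CK$ and $\widetilde F$ is normalized, with at most $L$ layers and at most $n$ hidden neurons.*

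*Proof.* Let $a_{vu}$ and $b_v$ denote the incoming weights and the bias of a neuron $v$. Put $\lambda_u=1$ for the inputs, and recursively
$$\lambda_v=|b_v|+\sum_u|a_{vu}|\lambda_u^2.$$
Neurons with $\lambda_v=0$ compute zero and may be discarded. At most $n$ remain. Dividing each remaining pre-activation by $\lambda_v$ gives a normalized network.

Let $M_j$ be the maximum of $1$ and the $\lambda_v$ in layer $j$. The $\lambda_v$ in layer $j+1$ sum to at most $nBM_j^2$. Therefore $M_1\le(d+1)B$, $M_2\le nBM_1^2$, and
$$M_{j+2}\le B\bigl(1+M_{j+1}\cdot nBM_j^2\bigr)\le2nB^2M_{j+1}M_j^2.$$
The numbers $e_j=\lfloor2^j/3\rfloor$ satisfy $e_{j+2}=e_{j+1}+2e_j+1$. Induction gives $M_j\le CB^{2^j-1}n^{e_j}$. ∎

**Lemma 3.3.** *Let $F\in\mathcal N(L,n,B)$, $z\in Q$ and $k\in\{1,2,3\}$. There is a continuous $U\in V_{k-1}(n)$ such that*
$$|F(x)-U(x)|\le CK|x-z|^{k+1}\qquad(x\in Q),$$
*where $C$ depends only on $d$ and $L$.*

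*Proof.* By Lemma 3.2 it suffices to prove the estimate without $K$ for a normalized network. We show by induction over the layers that each pre-activation has the form
$$u=u_1+u_2+u_3+u_4,\qquad |u_j(x)|\le C|x-z|^j\quad(j=2,3,4).$$
Here $u_1$ is affine with coefficients bounded by $C$. The functions $u_2\in V_1(n)$ and $u_3\in V_2(n)$ are continuous, and their Heaviside factors involve only the affine parts of earlier neurons.

This is trivial in the first layer. Given such a $u$, put $a=\varrho_1(u_1(z))$ and
$$\begin{aligned}
v_1&=a^2+2a\,(u_1-u_1(z)),\\
v_2&=\varrho_2(u_1)-v_1+2au_2,\\
v_3&=2(\varrho_1(u_1)-a)u_2+2au_3.
\end{aligned}$$
These functions have the required form and size, by (2.1) and $|\varrho_1(u_1)-a|\le C|x-z|$. Applying (2.1) once more gives
$$\varrho_2(u)-v_1-v_2-v_3=2(\varrho_1(u_1)-a)u_3+2\varrho_1(u_1)u_4+O(|u-u_1|^2)=O(|x-z|^4).$$
Normalized affine combinations preserve all these bounds, whatever the width. This completes the induction. At the output neuron, take $U=u_1+\dots+u_k$. ∎

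## 4 Error bounds for uniform approximation

We begin with the construction that works in every dimension. Gluing the polynomial pieces in a single step, across layers of width $h$, requires a prefactor $h^{-4}$. We glue at several scales, so that the thin layers carry only small corrections.

**Proposition 4.1.** *Let $m\in\{1,2\}$. Every $C^{m-1}$ spline $f$ on $Q$ is $\sigma$-emulable for all $\sigma<m/(4-m)$. The number of layers depends only on the degree of $f$, and three suffice if the degree is at most two.*

*Proof.* **Step 1: local polynomials.** Let the hyperplanes of $f$ be $\{l_j=0\}$, $1\le j\le N$. For $\tau\in\{\pm1\}^N$, put
$$v_\tau(x)=\max_j\varrho_1(-\tau_jl_j(x)),\qquad Q_\tau=\{x\in Q:v_\tau(x)=0\}.$$
We claim that there are polynomials $P_\tau$, of degree at most that of $f$, with
$$|f-P_\tau|\le Cv_\tau^m\quad\text{on }Q.\tag{4.1}$$

If $Q_\tau$ is empty, then $v_\tau\ge c$ on $Q$, and we take $P_\tau=0$.

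Otherwise, choose a cell whose closure contains a relative interior point of $Q_\tau$. Any $l_j$ vanishing at that point vanishes on $Q_\tau$, so this closure contains $Q_\tau$. Let $P_\tau$ be the polynomial of the cell. The derivatives of $f-P_\tau$ up to order $m-1$ are Lipschitz and vanish on $Q_\tau$. Hence $|f-P_\tau|\le C\operatorname{dist}(\cdot,Q_\tau)^m$. Hoffman's theorem [13] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. This gives (4.1).

**Step 2: a nested partition of unity.** Fix $M\in\mathbb N$. Constants may now depend on $M$. Put $w_i=h^{i/M}$ for $0\le i\le M$. For fixed $x\in Q$ and $1\le i\le M$, let
$$t_{ij}=\varrho_2(l_j(x)/w_i).$$
Define commuting operators on functions $\varphi:\mathbb R\to\mathbb R$ by
$$(D_{ij}^{-}\varphi)(u)=\varphi(u-t_{ij}),\qquad D_{ij}^{+}=\mathrm{Id}-D_{ij}^{-}.$$
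For a word $\omega=(\tau^1,\dots,\tau^i)$ of sign vectors, of length $|\omega|=i\le M$, put
$$D_\omega=\prod_{q\le i}\prod_{j\le N}D_{qj}^{\operatorname{sign}\tau^q_j},\qquad \chi_\omega(x)=(D_\omega\varrho_1)(1),\qquad s_\omega(x)=\sum_{(q,j):\,\tau^q_j=-1}t_{qj}.$$
Since $D^++D^-=\mathrm{Id}$, we have
$$\chi_\varnothing=1,\qquad\sum_\tau\chi_{(\omega,\tau)}=\chi_\omega.\tag{4.2}$$

Expanding the product writes $(D_\omega\varphi)(u)$ as a signed sum of at most $2^{MN}$ values $\varphi(u-s)$. Each $s$ is a sum of some of the $t_{qj}$, over an index set independent of $x$, and $s\ge s_\omega$.

If $\tau_j^q=+1$ and $l_j(x)\le0$ for some $q,j$, then $D_\omega=0$ at $x$. Therefore
$$D_\omega\ne0\quad\Longrightarrow\quad v_{\tau^q}(x)\le w_q\sqrt{s_\omega}\quad\text{for all }q\le i.\tag{4.3}$$
Moreover $|\chi_\omega|\le C$, and $\chi_\omega=0$ when $s_\omega\ge1$. So (4.1)–(4.3) give
$$f=\sum_{|\omega|=M}P_{\tau^M}\chi_\omega+O(h^m).$$
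Put $p_\omega=P_{\tau^i}-P_{\tau^{i-1}}$, with $P_{\tau^0}=0$. Telescoping with (4.2) yields
$$f=\sum_{i=1}^M\sum_{|\omega|=i}p_\omega\chi_\omega+O(h^m).\tag{4.4}$$

**Step 3: the products.** Let $|\omega|=i$. By (4.1) and (4.3), there is $C_0\ge1$ such that
$$|p_\omega|\le C_0w_{i-1}^m(1+s_\omega)\qquad\text{wherever }D_\omega\ne0.$$
For $i=1$ this just says that $p_\omega$ is bounded. Put
$$\delta=\frac{h^m}{2C_0w_{i-1}^{2m}},\qquad \Phi_\omega=\frac{(D_\omega\varrho_2)(1+\delta p_\omega)-(D_\omega\varrho_2)(1)}{2\delta}.$$
We claim that $|\Phi_\omega-p_\omega\chi_\omega|\le Ch^m$. There are three cases.

- If $D_\omega=0$, both terms vanish.
- If $D_\omega\ne0$ and $s_\omega\ge3$, then $|\delta p_\omega|\le(1+s_\omega)/2\le s_\omega-1$. All arguments of $\varrho_1$ and $\varrho_2$ are nonpositive, so both terms vanish.
- If $D_\omega\neq0$ and $s_\omega<3$, then (2.1) bounds the difference by $C\delta p_\omega^2\le Ch^m$.

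**Step 4: the weights.** Multiply each argument of $\varrho_2$ in $\Phi_\omega$ by $w_i^2$. The new arguments are signed sums of the functions
$$w_i^2,\qquad (w_i/w_q)^2\varrho_2(l_j)\quad(q\le i),\qquad w_i^2\delta\,p_\omega.$$
These are tame, because $w_i^2\delta\le h^mw_{i-1}^{2-2m}\le1$. They need only two layers if $p_\omega$ has degree at most two. By homogeneity, $\Phi_\omega$ is a tame family with one more layer, multiplied by
$$\frac1{2\delta w_i^4}=C_0h^{-m-2m/M}w_i^{2m-4}\le C_0h^{-(4-m+2m/M)}.$$
Together with (4.4), this gives the exponent $m/(4-m+2m/M)$. Since $M$ is arbitrary, the proof is complete. ∎

From now on, write
$$\varrho_1^h(s)=\frac{\varrho_2(s+h)-\varrho_2(s)}{2h}.$$
The family $h\varrho_1^h$ is tame, and $|\varrho_1^h-\varrho_1|\le h/2$ by (2.1).

**Remark 4.2.** A ReLU network with two hidden layers attains the endpoint $\sigma=1/3$. Replace each $\varrho_1$ by $\varrho_1^h$, which causes an error $O(h)$. If $q_h$ is a pre-activation of the second layer, then $hq_h$ is tame. Hence so is
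$$2h^3\varrho_1^h(q_h)=\varrho_2(hq_h+h^2)-\varrho_2(hq_h).$$
By [2], every continuous piecewise linear function on $\mathbb R^4$ is such a network.

**Lemma 4.3.** *The following statements hold on every bounded subset of $\mathbb R^2$.*

1. *A corner part of a spline is $\frac12$-emulable, and a corner part of a $C^1$ spline is $2$-emulable. Three layers suffice for splines in $\mathcal S_1$ and $\mathcal S_2$, respectively.*

2. *Let $g$ be a spline whose lines all pass through $0$ and which vanishes outside a pointed cone. If $g\in C^1$ and $g(z)=O(|z|^3)$ at $0$, then $g$ is a network.*

3. *Let $g$ be a spline whose lines all pass through $0$ and which vanishes outside a pointed cone. If $g(z)=O(|z|^2)$ at $0$, then $g$ is $1$-emulable.*

*In each case the number of layers depends only on the degree.*

*Proof.* (1) We use the identity
$$\varrho_2(t+a+b)-\varrho_2(t+a)-\varrho_2(t+b)+\varrho_2(t)=2ab\,\vartheta,\tag{4.5}$$
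where
$$\vartheta=\int_0^1\!\!\int_0^1H(t+sa+s'b)\,ds\,ds'.$$
Note that $0\le\vartheta\le1$, and that $\vartheta=H(t)$ if $|t|>|a|+|b|$.

Write the corner part as $H(t)G$ with $G=\sum_j\varrho_1(l_j)R_j$, where the $R_j$ are polynomials. Put $G_h=\sum_j\varrho_1^h(l_j)R_j$, and take $a=h$, $b=hG_h$. Then (4.5) shows that $h^2G_h\vartheta$ is tame. We have $\vartheta=H(t)$ for $|t|>Ch$, and $|G|\le C|t|$. Thus $G_h\vartheta=H(t)G+O(h)$, which gives the exponent $\frac12$.

In the $C^1$ case, $G$ is a sum of polynomial multiples of the $\varrho_2(l_j)$, so it is a network. Also $|G|\le Ct^2$. Take $a=h$ and $b=cG$, with $c$ so small that $|b|\le|t|/2$. Then $hG\vartheta$ is tame, and $\vartheta=H(t)$ for $|t|>2h$. Thus $G\vartheta=H(t)G+O(h^2)$, which gives the exponent $2$.

For splines in $\mathcal S_1$ and $\mathcal S_2$, the respective functions $b$ need only two layers.

(2) If $l$ is affine and $q$ is a network with $c|q|\le|l|$, then
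$$4c\,\varrho_1(l)\,q=\varrho_2(l+cq)-\varrho_2(l-cq).\tag{4.6}$$
Choose linear coordinates $(x,y)$ in which the cone, apart from $0$, lies in the open positive quadrant. On that quadrant,
$$g=\sum_j\varrho_2(y-a_jx)P_j,\qquad a_j>0.$$
Since $g=O(|z|^3)$, we can write $P_j=xA_j+yB_j$ with polynomials $A_j,B_j$. By (4.6), the functions
$$u_j=\varrho_1(x)\bigl(\varrho_2(y-a_jx)-\varrho_2(y)\bigr),\qquad v_j=\varrho_1(y)\bigl(\varrho_2(a_jx-y)-\varrho_2(a_jx)\bigr)$$
are networks on bounded sets. They vanish outside the quadrant. Inside it, they differ by polynomials from $x\varrho_2(y-a_jx)$ and $-y\varrho_2(y-a_jx)$, respectively.

Therefore $g-\sum_j(A_ju_j-B_jv_j)$ is a polynomial on the quadrant and zero outside. It is $C^1$, so this polynomial is divisible by $x^2y^2$. The difference is thus a polynomial multiple of $\varrho_2(x)\varrho_2(y)$, which is a network.

(3) Choose a vector $e$, parallel to none of the lines of $g$, such that $e$ and the support of $g$ lie in a common pointed cone. Put
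$$\tilde g(z)=\int_0^\infty g(z-se)\,ds.$$
The integrand vanishes for $s>C|z|$. So $\tilde g=O(|z|^3)$ at $0$, and $\tilde g$ vanishes outside that cone.

The times at which $z-se$ crosses the lines of $g$ are linear in $z$. Their signs and their order are constant on each sector cut out by these lines and $\mathbb Re$. Hence $\tilde g$ is a polynomial on each such sector. Its gradient $\int_0^\infty\nabla g(z-se)\,ds$ is continuous by dominated convergence.

By (2), $\tilde g$ is a network on bounded sets. Finally, $\partial_e\tilde g=g$ is locally Lipschitz, so
$$g(z)=h^{-1}\bigl(\tilde g(z+he)-\tilde g(z)\bigr)+O(h).\qquad∎$$

**Theorem 4.4.** *Let $f$ and $\sigma$ be as in Definition 2.1. Assume $L\ge3$ in case (A), and $L\ge L_0$ in case (B), where $L_0$ depends only on the degree of $f$. If $\sigma<\infty$, then for every $\eta>0$ there are $C,n_0$ such that*
$$E(f;L,n,B)\le CK^{-\sigma+\eta}\qquad(n\ge n_0,\ B\ge1).$$
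*One can take $\eta=0$ in case (B), and in case (A) if $k(f)\le2$. If $\sigma=\infty$, the error is zero for large $n$.*

*Proof.* We verify the hypotheses of Lemma 3.1.

In case (B), use the decomposition (2.3), with $r=1$ if $f\in C^1$. The terms $P$ and $\varrho_2(l)R_l$ are networks. The terms $\varrho_1(l)R_l$ are $1$-emulable by means of $\varrho_1^h$. The corner parts are covered by Lemma 4.3: use (1) if $\sigma\in\{\frac12,2\}$, use (3) if $\sigma=1$, and use (2) if $\sigma=\infty$.

In case (A) with $k(f)=1$, the function $f$ is a polynomial of degree at most $m$ plus a linear combination of functions $\varrho_m(l)$. It is $1$-emulable if $m=1$ and a network if $m=2$, with two layers. If $k(f)=2$, apply (2.3) and Lemma 4.3(1) to each bivariate summand. If $k(f)\ge3$, apply Proposition 4.1. ∎

## 5 Hardness of uniform approximation

Shallow networks cannot be localized in more than one dimension [4, 10]. We need a quantitative statement of this kind for $V_{k-1}(N)$, with constants polynomial in $N$. Set
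$$(a_2,b_2)=(5,1),\qquad(a_3,b_3)=(15,3).$$

**Lemma 5.1.** *Let $k\in\{2,3\}$, and let $\Gamma\subset\mathbb R^k$ be a pointed cone. There are $c,C>0$, depending only on $\Gamma$, such that*
$$\sup_{\mathbb B(c\rho N^{-b_k})}|W|\le CN^{a_k}\sup_{\mathbb B(\rho)\setminus\Gamma}|W|$$
*for all $\rho>0$, all $N\ge1$ and all continuous $W\in V_{k-1}(N)$ on $\mathbb R^k$.*

*Proof.* By scaling, assume $\rho=1$. Let $\delta$ be the supremum on the right. Constant Heaviside factors can be absorbed, and unused hyperplanes can be added. So we may assume that there are exactly $N$ distinct hyperplanes. We first treat $k=3$.

**Step 1: coordinates.** The orthonormal coordinate systems $(x,y,t)$ with $t>0$ on $\Gamma\setminus\{0\}$ form a set of Haar measure $p>0$. A given coordinate of a fixed unit vector has modulus at most $s$ with probability at most $s$. By a union bound, one of these systems has both of the following properties:

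- the unit normal of each plane has $x$-coordinate of modulus at least $p/(3N)$;
- the unit direction of each intersection line has $t$-coordinate of modulus at least $p/(3N^2)$.

The planes are then graphs $x=\xi_i(y,t)$ with $|\nabla\xi_i|\le CN$. For two nonparallel planes,
$$\xi_i-\xi_j=c_{ij}\,(y-\zeta_{ij}(t)),$$
where $c_{ij}\ne0$ and $\zeta_{ij}$ is affine with $|\zeta_{ij}'|\le CN^2$.

**Step 2: a slab without crossings.** Put $r=cN^{-3}$, with $c$ small. Distinct functions $\zeta_{ij}$ agree at no more than $N^4$ values of $t$ in total. So there is an open interval $I\subset(-r,0)$, of length at least $r/(2N^4)$, on which the distinct ones are strictly ordered:
$$-\infty=:\zeta_0<\zeta_1<\dots<\zeta_M<\zeta_{M+1}:=\infty,\qquad M\le N^2.$$
On each set $T_s=\{(y,t):t\in I,\ \zeta_s(t)<y<\zeta_{s+1}(t)\}$, the $\xi_i$ have a fixed strict order. We write it as
$$-\infty=:\xi_{s,0}<\xi_{s,1}<\dots<\xi_{s,N}<\xi_{s,N+1}:=\infty.$$
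On the set
$$Z_{s,i}=\{(x,y,t):(y,t)\in T_s,\ \xi_{s,i}<x<\xi_{s,i+1}\},$$
the function $W$ is a polynomial $P_{s,i}$ of degree at most three.

**Step 3: the slab determines $W$.** We claim that, almost everywhere in all of $\mathbb R^3$,
$$W=\sum_{s=0}^M\bigl[H(y-\zeta_s)-H(y-\zeta_{s+1})\bigr]\sum_{i=0}^NP_{s,i}\bigl[H(x-\xi_{s,i})-H(x-\xi_{s,i+1})\bigr].\tag{5.1}$$
This identity makes sense without continuity, and it is preserved by sums and by multiplication with polynomials. Since $H(-s)=1-H(s)$ for $s\ne0$, it suffices to check it for
$$1,\qquad H(x-\xi_i),\qquad H(x-\xi_i)H(x-\xi_j).$$
In the first two cases both sums telescope. If the two planes are parallel, the third case reduces to the second.

Otherwise, we may assume $c_{ij}>0$, and we write $\zeta_{ij}=\zeta_q$. The inner sum telescopes to $H(x-\xi_i)$ for $s\ge q$, and to $H(x-\xi_j)$ for $s<q$. The right side of (5.1) becomes
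$$H(y-\zeta_q)H(x-\xi_i)+(1-H(y-\zeta_q))H(x-\xi_j)=H\bigl(x-\max(\xi_i,\xi_j)\bigr).$$
This equals $H(x-\xi_i)H(x-\xi_j)$, as required.

**Step 4: extrapolation.** Let $z_0=(x_0,y_0,t_0)\in\mathbb B(r)$ lie on none of the planes $x=\xi_i$ or $y=\zeta_s$. Suppose that the term $(s,i)$ of (5.1) is nonzero at $z_0$. Then $y_0$ lies strictly between $\zeta_s(t_0)$ and $\zeta_{s+1}(t_0)$, in either order. Likewise, $x_0$ lies strictly between $\xi_{s,i}(y_0,t_0)$ and $\xi_{s,i+1}(y_0,t_0)$.

Define $y(t)$, and then $x(t)$, by keeping the coefficients of these two convex combinations fixed as $t$ varies. If one endpoint is infinite, keep the signed distance to the finite endpoint fixed instead. If both are infinite, keep the coordinate constant.

Then $z(t)=(x(t),y(t),t)$ is affine in $t$, has speed at most $CN^3$, and satisfies $z(t_0)=z_0$. For $t\in I$ it lies in $Z_{s,i}$. It also lies in $\mathbb B(1)$ if $c$ is small, and outside $\Gamma$ because $t<0$. So the cubic $P_{s,i}(z(t))$ is bounded by $\delta$ on $I$. Lagrange interpolation gives
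$$|P_{s,i}(z_0)|\le C(r/|I|)^3\delta\le CN^{12}\delta.$$
There are at most $CN^3$ terms in (5.1). The claim follows almost everywhere, and then everywhere by continuity.

For $k=2$, omit the variable $x$ and the inner sum. The graphs $y=\zeta_s(t)$ are now the $N$ given lines. Their slopes can be made at most $CN$, so we take $r=c/N$ and obtain $|I|\ge r/(2N^2)$. Identity (5.1) holds by telescoping. It has $N+1$ terms, and quadratic extrapolation bounds each by $CN^4\delta$. ∎

**Theorem 5.2.** *Let $f$ and $(\sigma,\nu)$ be as in Definition 2.1, with $\sigma<\infty$. For every $L$ there is $c>0$ such that*
$$E(f;L,n,B)\ge c\,n^{-\nu}K^{-\sigma}\qquad(n\ge1,\ B\ge1).$$
*In particular, $f$ is not a ReQU network of any depth or size.*

*Proof.* Let $F\in\mathcal N(L,n,B)$ and $\varepsilon=\|f-F\|_{L^\infty(Q)}$.

Suppose first that $(\sigma,\nu)=(1,0)$. Then $f\notin C^1$. So at some interior point, and in some direction, the symmetric second difference of $f$ with step $\rho$ has modulus at least $c\rho$ for small $\rho$. By Lemma 3.3 with $k=1$, that of $F$ is at most $CK\rho^2$. Hence
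$$4\varepsilon\ge c\rho-CK\rho^2.$$
Taking $\rho$ to be a small multiple of $1/K$ gives the claim.

In each remaining case there are a pair $(k,m)\in\{2,3\}\times\{1,2\}$ and an affine isometry $\phi:\mathbb R^k\to\mathbb R^d$, with $\phi(0)\in Q^\circ$, such that
$$f(\phi(z))=S(z)+g(z)+O(|z|^{k+1}).$$
Here $S\in V_{k-1}(N_0)$ is continuous, and $g$ vanishes outside a pointed cone $\Gamma$. Moreover, $|g(se)|\ge cs^m$ for some unit vector $e$ and all small $s>0$.

In case (A), this is Lemma 2.2(3) with $k=\min(k(f),3)$. In case (B), take $k=2$ and $m=\mu(f)$, and use (2.2) at a hinge where $\mu(f)$ is attained. Replace $P$ and the $J_j^-$ by their Taylor polynomials of degree two. This preserves divisibility by $l_j$, so the resulting $S$ is continuous.

Take $U$ from Lemma 3.3 at the point $\phi(0)$. Put $N=n+N_0$ and $W=U\circ\phi-S\in V_{k-1}(N)$. For all $\rho$ below a constant depending on $f$,
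$$|W-g|\le\delta:=\varepsilon+CK\rho^{k+1}\quad\text{on }\mathbb B(\rho).$$
In particular, $|W|\le\delta$ on $\mathbb B(\rho)\setminus\Gamma$. Lemma 5.1 then gives $|g|\le CN^{a_k}\delta$ on $\mathbb B(c\rho N^{-b_k})$. Evaluating along $e$, and writing $q=a_k+mb_k$, we obtain
$$\varepsilon\ge c\rho^mN^{-q}-CK\rho^{k+1}.$$
Choose $\rho^{k+1-m}=c'N^{-q}/K$, with $c'$ small. Then
$$\varepsilon\ge c\,K^{-\frac m{k+1-m}}\,N^{-\frac{q(k+1)}{k+1-m}}.$$
For $(k,m)=(2,1),(2,2),(3,1),(3,2)$, the pairs of exponents are $(\frac12,9)$, $(2,21)$, $(\frac13,24)$ and $(1,42)$. Since $N\le Cn$, the theorem follows. ∎

**Corollary 5.3.** *Let $f$ and $L$ be as in Theorem 4.4, and let $\boldsymbol\ell,\boldsymbol c,\gamma$ be as in Theorem 1.1. Then*
$$\sigma\gamma\le\alpha^*(f)\le\sigma\gamma+\nu$$
*if $\sigma<\infty$, and $\alpha^*(f)=\infty$ otherwise. In particular, Theorem 1.1 holds.*

*Proof.* For large $n$ we have $\boldsymbol\ell(n)=L$, and $B=\boldsymbol c(n)$ gives $K=n^{\gamma+o(1)}$. Theorem 4.4 yields the lower bound on $\alpha^*(f)$. For the upper bound, apply Theorem 5.2 to each positive multiple of $f$. ∎

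The ReLU approximation spaces of [7] with at least three layers contain the hat functions of Remark 2.3, however large their approximation order is. So for $d\ge3$ and $\alpha>\gamma/3+24$, none of them is contained in $A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c,\varrho_2}(Q)$.

## A Appendix: Proof of Lemma 2.2

(1) Each $J_j^\pm$ is divisible by $l_j^{r+1}$. So $G$ is $C^r$, with locally Lipschitz derivatives of order $r$. It vanishes wherever all the $l_j$ have the same sign. By continuity, its derivatives up to order $r$ therefore vanish on $\{t=0\}$. All the claims follow.

(2) The corner part depends linearly on the spline. Let $z$ be a regular point of a hinge $X$. The corner part of $g_X$ at $z$ is $g_X$. If $X'\ne X$, then $z\notin X'$. So near $z$ the function $g_{X'}$ has the form $P+H(l)J$, and its corner part is zero. Consequently, all corner parts of
$$f_0=f-\sum_Xg_X$$
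vanish.

Fix a hyperplane $\{l=0\}\in\mathcal H$ that meets $\Omega^\circ$. Any two of its facets in $\Omega^\circ$ are joined by a segment that crosses hinges only at regular points. So the jump of $f_0$ is the same polynomial on all these facets. Since $f_0\in C^r$, it has the form $l^{r+1}R_l$. Subtracting all the terms $\varrho_{r+1}(l)R_l$ leaves a spline without jumps, which is a polynomial. This proves (2.3).

If $f\in\mathcal S_{r+1}$, every jump across $\{l=0\}$ is a constant multiple of $l^{r+1}$. This gives the last assertion.

(3) Let $k=2$. If all corner parts vanished, (2.3) would give $k(f)\le1$. So some corner part is nonzero. Restrict (2.2) to the plane orthogonal to its hinge through the corresponding regular point. This gives the required decomposition.

Let $k=3$. If the corner parts were constant along every hinge, (2.3) would give $k(f)\le2$. So along some hinge $X$ the corner part is not constant. It is constant on each of the regions into which the other hyperplanes cut $X\cap\Omega^\circ$. Hence it differs on two adjacent regions, which are separated by a flat $Y\subset X$ of codimension three in $\mathbb R^d$.

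Choose $z\in Y\cap\Omega^\circ$ on their common boundary such that every hyperplane of $\mathcal H$ through $z$ contains $Y$. Let $\phi$ parametrize the orthogonal complement of $Y$ through $z$. All jumps are multiples of powers $l^m$. So near $0$, the function $f\circ\phi$ is a polynomial of degree at most $m$ plus a spline $u\in\mathcal S_m$ on $\mathbb R^3$ that is positively homogeneous of degree $m$. The planes of $u$ have intersection $\{0\}$. The corner parts of $u$ differ on the two rays of the line $\phi^{-1}(X)$.

Choose a linear form $\psi$ on $\mathbb R^3$ that vanishes identically on no hinge of $u$. Each hinge meets $\{\psi<0\}$ in a single ray of regular points. So (2) applies to $u$ on this half-space. Let $S_0$ be the resulting right side of (2.3), regarded as a function on $\mathbb R^3$. It belongs to some $V_2(N)$. It is continuous, positively homogeneous of degree $m$, and polynomial on each cell of $u$.

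By the proof of (2), the corner parts of $S_0$ are constant along entire hinges. Hence $g:=u-S_0$ is nonzero. It vanishes on $\{\psi<0\}$, and therefore on every cell that meets this half-space. The extreme rays of all other cells lie on hinges and in $\{\psi\ge0\}$, so $\psi$ is positive on them. These rays generate a pointed cone outside which $g$ vanishes. Adding the polynomial part of $f\circ\phi$ to $S_0$ gives $S$. ∎
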